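\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}

\begin{document}
\title{Plateaus in the Query Complexity of\\ Zero-Error Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a monotone submodular function on $n$ elements under a cardinality constraint $k$, with about one value query per element or fewer. Kuhnle obtained a constant ratio from about $n/c$ queries by grouping the elements into blocks of integer size $c$. We show that this integrality is inherent for deterministic algorithms, and more generally for zero-error algorithms, whose ratio holds with probability $1$. For fixed $c$ and any $k=o(n)$, every fixed ratio above $1/(c+1)$ requires $(1-o(1))n/c$ queries. Hence a fixed ratio $\alpha$ has query complexity $(1+o(1))n/\lfloor1/\alpha\rfloor$ if $k\le1/\alpha$, and also if the function is additive and $k=o(n)$. If $k\to\infty$ and $k=o(n)$, the same lower bound holds for every fixed ratio above $1-e^{-1/(c+1)}$. If moreover $k\le n^{1/4}$, we give zero-error randomized algorithms showing that this threshold is exact, and that the complexity is $(1+o(1))n/c$ on an interval of ratios above it. In that regime, the supremum of the ratios that can be guaranteed with $(1-\Omega(1))n$ expected queries is $1-e^{-1/2}\approx0.393$.
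\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Zero-error ratios for SMCC when $k\to\infty$ and $k\le n^{1/4}$. A row ``below $n/c$'' gives the supremum over budgets $(1-\gamma)n/c$ with fixed $\gamma>0$. \textsc{QuickStream} is deterministic and single-pass. The algorithms of Theorem~\ref{thm:alg} are neither, and their query bounds hold in expectation.}
\label{table:cmp}
\begin{center}\small
\begin{tabular}{llll}\toprule
Queries & \textsc{QuickStream} \citep{Kuhnle} & Achieved (Theorem~\ref{thm:alg}) & Limit (Theorem~\ref{thm:large})\\\midrule
$(1+o(1))n$ & $0.316$ & $0.43$ & ---\\
below $n$ & $0.211$ & $1-e^{-1/2}\approx0.393$ & $1-e^{-1/2}$\\
$(1+o(1))n/2$ & $0.211$ & $1/3$ & $1-e^{-1/2}$\\
below $n/2$ & $0.158$ & $1-e^{-1/3}\approx0.283$ & $1-e^{-1/3}$\\
below $n/c$ & $(1-1/e)/(c+2)$ & $1-e^{-1/(c+1)}$ & $1-e^{-1/(c+1)}$\\\bottomrule
\end{tabular}
\end{center}
\end{table}

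Let $\U=\{1,\dots,n\}$, let $f:2^\U\to\mathbb R_{\ge0}$, and write $f(B\mid X)=f(X\cup B)-f(X)$. The function $f$ is \emph{monotone} and \emph{submodular} if each gain $f(e\mid X)$ is nonnegative and nonincreasing in $X$. It is \emph{additive} if $f(X)=w(X)=\sum_{e\in X}w_e$ for some $w\ge0$. We assume $f(\emptyset)=0$, which can be arranged with one query. In submodular maximization under a cardinality constraint (SMCC), an algorithm may query $f$ on any set, feasible or not. It must return at most $k$ elements whose value approximates $\opt=\max_{|X|\le k}f(X)$. The greedy algorithm has ratio $1-1/e$ \citep{NWF}, and polynomially many queries give no better constant \citep{NW}.

\citet{Kuhnle} showed that a worst-case guarantee does not require even one query per element. For each integer $c\ge1$, his deterministic algorithm \textsc{QuickStream} treats blocks of $c$ elements as single elements and makes $\lceil n/c\rceil+c$ queries. Its ratio is $1/(4c)-\eps$, and a variant approaches $(1-1/e)/(c+1)$ as $k$ grows. Since $c$ is an integer, this method does no better with $0.99n$ queries than with $0.51n$. One might expect overlapping or adaptively chosen queries to fill such gaps. The lower bound in \citep{Kuhnle} rules this out for $k=1$: a ratio above $1/(c+1)$ needs about $n/((c+1)k-1)$ queries. That bound decays as $1/k$, so it leaves the question open for $k\ge2$.

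We call an algorithm \emph{zero-error} with ratio $\alpha$ if, on every instance and with probability $1$, it returns a feasible set of value at least $\alpha\opt$. Its query complexity is its worst-case expected number of queries. Deterministic algorithms are a special case.

\paragraph{Contributions}
We show that the zero-error query complexity of SMCC has a plateau at each budget $n/c$, and we locate the ratio at which the plateau begins. Throughout, $c$ is a positive integer and
\[\theta_c=1-e^{-1/(c+1)}.\]
\begin{itemize}
\item We remove the factor $k$ from the lower bound of \citep{Kuhnle} for zero-error algorithms (Section~\ref{sec:add}). Memory, passes and the form of the queries are unrestricted.

\begin{theorem}\label{thm:add}
Let $0<\eps\le1/2$. A zero-error algorithm whose ratio on additive functions exceeds $(1+\eps)/(c+1)$ makes more than
\[\frac nc-\frac{4\sqrt{cnk}}{\eps}-2\]
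queries, with probability $1$, on the function $f(X)=|X|$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Fix $\alpha\in(0,1]$. Suppose that $k\le1/\alpha$, or that $k=o(n)$ and $f$ is promised to be additive. Then the deterministic and zero-error query complexities of ratio $\alpha$ are both $(1+o(1))\,n/\lfloor1/\alpha\rfloor$.
\end{corollary}

\item For large $k$ and general monotone submodular functions, the same number of queries is needed at a smaller ratio (Section~\ref{sec:large}).

\begin{theorem}\label{thm:large}
For all $c$, $\alpha>\theta_c$ and $\gamma\in(0,1)$ there are $k_0$ and $\delta>0$ with the following property. If $k_0\le k\le\delta n$, every zero-error algorithm for SMCC with ratio $\alpha$ has query complexity at least $(1-\gamma)n/c$.
\end{theorem}

\item For $k\le n^{1/4}$, both the budget $n/c$ and the threshold $\theta_c$ in Theorem~\ref{thm:large} are best possible (Section~\ref{sec:alg}). Let $\beta_1=0.43$, and let $\beta_c=1/(c+1)$ for $c\ge2$. Then $\beta_c>\theta_c$ for all $c$.

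\begin{theorem}\label{thm:alg}
Let $0<\eps\le1$. There are zero-error randomized algorithms for SMCC with the following guarantees, where each query bound omits an additive term $O((k+c)\sqrt{kn\log n})$:
\begin{enumerate}
\item[(a)] ratio $\beta_c$, with $n/c$ expected queries;
\item[(b)] ratio $\theta_c-\eps$, with $\bigl(1-\frac{\eps}{16(c+1)^2}\bigr)n/c$ expected queries.
\end{enumerate}
\end{theorem}
\end{itemize}

Now fix $c$ and $\alpha$, and let $k\to\infty$ with $k\le n^{1/4}$. By Theorems~\ref{thm:large} and~\ref{thm:alg}, the zero-error query complexity is $(1+o(1))n/c$ whenever $\theta_c<\alpha\le\beta_c$. It is at most $(1-\Omega(1))n/c$ whenever $\alpha<\theta_c$. Table~\ref{table:cmp} lists the first cases.

\subsection{Related Work}

\paragraph{Query Lower Bounds}
\citet{Li} proved a bound of $\Omega(\alpha n/k)$ independently of \citep{Kuhnle}. For $k=\Theta(n)$, they also showed that beating a random set by a constant takes $\Omega(n/\log n)$ queries. \citet{PR} strengthened the $\Omega(n/k)$ bound for constant ratios to $\tilde\Omega(n)$. These results lose factors of $k$ or logarithmic factors, while ours identify the leading constant. On the other hand, they also cover algorithms that may fail. Some restriction on failure is necessary in Theorem~\ref{thm:add}: for $k=1$, querying $0.9n$ random singletons finds the optimum with probability $0.9$.

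\paragraph{Algorithms with Few Queries}
Deterministic algorithms reach $1-1/e-\eps$ with $O(n/\eps)$ queries \citep{Kuhnle,Li}. Stochastic greedy reaches it in expectation with $n\log(1/\eps)$ queries \citep{LTL}. With exactly $n$ queries, ratio $1/4$ is known even under a matroid constraint; see \citep{BDKP} and the references there. Our algorithms combine the blocks of \citep{Kuhnle} with the sample-and-prune method of \citet{KMVV}. Lemma~\ref{lem:excess} uses the fact that a greedy run is unaffected by elements it does not pick, as in \citep{BENW,MZ}.

\paragraph{Techniques for the Lower Bounds}
Suppose that in each row of an $n\times n$ matrix, the off-diagonal entries have absolute sum less than $c$ times the absolute diagonal entry. An inequality of \citet{FH} shows that the rank exceeds $n/(c+1)$. We need the sharp value $n/c$, and Lemma~\ref{lem:spike} is a robust form of that bound. Its proof uses the partition argument of \citet{Lovasz} after a reweighting. Similar reweightings appear in matrix paving \citep{BHKW} and in majority colouring \citep{GKP}. Freezing coordinates, as in Lemma~\ref{lem:many}, is familiar from discrepancy theory \citep{LM}. The hidden optimum in Section~\ref{sec:large} follows the idea of \citet{NW}.

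\section{Lower Bound for Additive Functions}\label{sec:add}

In this section, we prove Theorem~\ref{thm:add}. Each query $Q$ is answered with $|Q|$. We then look for nonnegative weights that give the same answers, but under which $k$ elements have weight almost $c+1$. For disjoint queries of size $c+1$, one simply moves the weight of each query onto one of its elements. For arbitrary queries, the next lemma supplies one such move.

\begin{lemma}\label{lem:spike}
Let $R>0$, and let $W\subseteq\mathbb R^n$ be a subspace of codimension $d<n/c-4cn/R^2$. Then there are $v\in W$ and an index $i$ such that
\[v_i\ge c,\qquad |v_j|\le1\ \text{ for all }j\ne i,\qquad\|v\|_2\le R.\]
\end{lemma}

\begin{proof}
Suppose that no such $v$ and $i$ exist.

\emph{Duality.} Fix $i$, and consider the norm whose unit ball is the intersection of $\{x:|x_j|\le1\text{ for }j\ne i\}$ and $\{x:\|x\|_2\le R\}$. Its dual ball is the convex hull of $\{u:u_i=0,\ \|u\|_1\le1\}$ and $\{z:\|z\|_2\le1/R\}$. By our assumption and compactness, the functional $x\mapsto x_i$ on $W$ has norm less than $c$. By the Hahn--Banach theorem, there are vectors $E_i$ and $Z_i$ with
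\[x_i=\langle E_i+Z_i,x\rangle\ \text{ for all }x\in W,\qquad E_{ii}=0,\qquad\|E_i\|_1+R\|Z_i\|_2<c.\]
Let $E$ and $Z$ be the matrices with these rows. Then $(I-E)x=Zx$ for all $x\in W$.

\emph{Reweighting.} Put $N_{ij}=|E_{ij}|/c$ and $s_i=1-\sum_jN_{ij}$. Then
\begin{equation}\label{eq:slack}
s_i>0\qquad\text{and}\qquad\|Z_i\|_2\le cs_i/R.
\end{equation}
All row sums of $N$ are less than $1$, so $\pi^\top=\mathbf 1^\top\sum_{t\ge0}N^t$ is well defined and positive. It satisfies $\sum_i\pi_iN_{ij}=\pi_j-1$ for each $j$. Summing over $j$ gives
\begin{equation}\label{eq:mass}
\sum_i\pi_is_i=n.
\end{equation}
Define $a_{ij}=(\pi_iN_{ij}+\pi_jN_{ji})/2$ and $\lambda_i=(1+\pi_is_i)/2$. The weights $a_{ij}$ are symmetric and nonnegative, with $a_{ii}=0$ and $\sum_ja_{ij}=\pi_i-\lambda_i$. Let $\Pi=\operatorname{diag}(\pi_i)$ and $L=\operatorname{diag}(\lambda_i)$.

\emph{Partitioning.} Split the indices into $c$ classes, possibly empty, so as to minimize the total weight $a_{ij}$ within classes. Moving one index cannot lower this total. Hence each $i$ in a class $C$ satisfies $\sum_{j\in C}a_{ij}\le(\pi_i-\lambda_i)/c$. For $x$ supported on $C$, the inequality $|x_ix_j|\le(x_i^2+x_j^2)/2$ gives
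\begin{align}
x^\top\Pi(I-E)x&\ge\sum_{i\in C}\pi_ix_i^2-c\sum_{i,j\in C}a_{ij}|x_ix_j|\nonumber\\
&\ge\sum_{i\in C}x_i^2\Bigl(\pi_i-c\sum_{j\in C}a_{ij}\Bigr)\ge x^\top Lx.\label{eq:pd}
\end{align}

\emph{Counting dimensions.} Let $W_C$ consist of the vectors of $W$ supported on $C$, so that $\dim W_C\ge|C|-d$. Put $M=L^{-1/2}\Pi ZL^{-1/2}$. Since $(I-E)x=Zx$ on $W$, Inequality~\eqref{eq:pd} shows that $\xi^\top M\xi\ge\|\xi\|_2^2$ for all $\xi\in L^{1/2}W_C$. These $c$ spaces have disjoint supports. Together, their orthonormal bases form an orthonormal family of at least $n-cd$ vectors $\xi$, each with $\|M\xi\|_2\ge1$. Therefore
\[n-cd\le\|M\|_F^2=\sum_{i,j}\frac{\pi_i^2Z_{ij}^2}{\lambda_i\lambda_j}\overset{(a)}{\le}\frac{2c^2}{R^2}\sum_i\frac{(\pi_is_i)^2}{\lambda_i}\overset{(b)}{\le}\frac{4c^2n}{R^2}.\]
Here (a) uses $\lambda_j\ge1/2$ and \eqref{eq:slack}, and (b) uses $\lambda_i\ge\pi_is_i/2$ and \eqref{eq:mass}. This contradicts the bound on $d$.
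\end{proof}

The bound on $\|v\|_2$ means that a move changes few coordinates appreciably. We can therefore repeat it.

\begin{lemma}\label{lem:many}
Let $0<\eps\le1/2$, let $m$ be a positive integer, and let $\Q$ be a family of subsets of $\U$ with $|\Q|+1\le n/c-4\sqrt{cnm}/\eps$. Then there is $w\ge0$ such that $w(Q)=|Q|$ for all $Q\in\Q$, and at least $m$ coordinates of $w$ equal $(c+1)/(1+\eps)$.
\end{lemma}

\begin{proof}
Set $R^2=2\eps\sqrt{cn/m}$, so that $mR^2/\eps^2=4cn/R^2=2\sqrt{cnm}/\eps$. For $t=0,\dots,m$ we construct a vector $x$ with four properties:
\begin{enumerate}
\item[(i)] $x(Q)=0$ for all $Q\in\Q$;
\item[(ii)] $x_j\ge-1-\eps$ for all $j$;
\item[(iii)] $\|x\|_2^2\le tR^2$;
\item[(iv)] at least $t$ coordinates of $x$ equal $c-\eps$.
\end{enumerate}
For $t=0$, take $x=0$. Given $x$ for some $t<m$, let $J=\{j:|x_j|\ge\eps\}$. This set contains the coordinates in (iv), and $|J|<mR^2/\eps^2$ by (iii). Hence the subspace
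\[W=\{v:\ v(Q)=0\text{ for }Q\in\Q,\quad v_j=0\text{ for }j\in J,\quad\langle v,x\rangle=0\}\]
has codimension less than $n/c-4cn/R^2$. Take $v$ and $i$ from Lemma~\ref{lem:spike}. Since $v_i\ge c$, we have $i\notin J$, and so $\sigma=(c-\eps-x_i)/v_i$ lies in $[0,1]$.

Consider $x+\sigma v$. It satisfies (i) and agrees with $x$ on $J$. Its $i$-th coordinate is $c-\eps$, and its remaining coordinates are at least $-\eps-1$. By orthogonality, its squared norm is at most $(t+1)R^2$. This completes the induction. For $t=m$, take $w=\mathbf 1+x/(1+\eps)$.
\end{proof}

A \emph{transcript} is the sequence of sets queried in a run, followed by the output. There are countably many transcripts, so the transcript of a run almost surely has positive probability. A transcript has the same probability under any two functions that agree on its queries.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Suppose that on $f(X)=|X|$, some transcript of positive probability has at most $n/c-4\sqrt{cnk}/\eps-2$ queries. Let $\Q$ consist of its queries and its output $T$, and apply Lemma~\ref{lem:many} with $m=k$. On the additive function $w$, the algorithm returns $T$ with positive probability. But $w(T)=|T|\le k$, while the optimum is at least $k(c+1)/(1+\eps)$. This contradicts the ratio.
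\end{proof}

\subsection{Matching Deterministic Algorithms}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $c=\lfloor1/\alpha\rfloor$, so that $1/(c+1)<\alpha\le1/c$. The lower bound is Theorem~\ref{thm:add} with a small constant $\eps$. For the upper bound, split $\U$ into $\lceil n/c\rceil$ blocks of size at most $c$ and query each block. An optimal set meets at most $k$ blocks.

Suppose $k\le c$. By submodularity, the best block $B$ has $f(B)\ge\opt/k$. Add the elements of $B$ one at a time to the empty set, record their gains, and keep the $k$ elements of largest gain, or all of $B$ if $|B|\le k$. By submodularity, their value is at least the sum of their gains, which is at least $(k/c)f(B)\ge\opt/c$. This takes at most $c$ further queries. For $k=1$, it is essentially the algorithm \textsc{QuickSingleton} of \citep{Kuhnle}.

Suppose $f$ is additive. The $k$ best blocks have total weight at least $\opt$ and contain at most $ck$ elements. Query these elements and return the $k$ heaviest. Their weight is at least $\opt/c$.
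\end{proof}

\section{Lower Bound for Large $k$}\label{sec:large}

Lemma~\ref{lem:many} can produce linearly many heavy elements. In this section, we hide an optimal solution among them. The hidden elements have almost no diminishing returns among themselves, while every queried set behaves like a concave function of its size.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Choose $\eps\in(0,1/2]$ so small that $b=(c+1)/(1+\eps)$ satisfies
\begin{equation}\label{eq:gap}
1-e^{-1/b}<\alpha(1-\eps).
\end{equation}
Let $\mu=\gamma^2\eps^2/(64c^3)$, $m=\lfloor\mu n\rfloor$ and $p=k\ln(1/\eps)/m$. Take $k_0$ large enough and $\delta$ small enough that $k_0\le k\le\delta n$ implies
\[n\ge4c/\gamma,\qquad m\ge\mu n/2\ge k,\qquad\eps k\ge2,\qquad p\le16^{-1/\eps},\qquad np2^{-k}<1.\]
The last condition can be met because $np\le2k\ln(1/\eps)/\mu$.

Run the algorithm on the monotone submodular function
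\[f(X)=\min\bigl\{1-\eps,\ 1-e^{-|X|/(bk)}\bigr\}.\]
Suppose some transcript of positive probability has fewer than $(1-\gamma)n/c$ queries. Let $\Q$ consist of its queries and its output $T$, so $|\Q|\le n$. Both $2$ and $4\sqrt{cnm}/\eps$ are at most $\gamma n/(2c)$, so Lemma~\ref{lem:many} applies. It gives weights $w\ge0$ with $w(Q)=|Q|$ on $\Q$, and a set $H$ of $m$ elements of weight $b$. Call $Q\in\Q$ \emph{small} if $|Q|<bk\ln(1/\eps)$.

\begin{claim}\label{claim:hide}
There is a set $O\subseteq H$ of size $k$ such that $|Q\cap O|\le\eps k$ for every small $Q\in\Q$.
\end{claim}
\begin{proof}
A small set satisfies $b|Q\cap H|\le w(Q)=|Q|$, so it contains at most a fraction $p$ of $H$. Choose $O$ uniformly at random, and let $t=\lceil\eps k\rceil$. Since $t-1\ge\eps k/2$,
\[\Pr\bigl[|Q\cap O|\ge t\bigr]\le\binom kt p^t\le2^k\cdot p\cdot4^{-k}=p2^{-k}.\]
A union bound over at most $n$ sets finishes the proof.
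\end{proof}

Let $h(s)=e^{-s}$ for $s\le\eps$, and let $h(s)=e^{-\eps}\max\{0,1+\eps-s\}$ for $s>\eps$. Thus $h$ continues along the tangent of $e^{-s}$ at $\eps$ until it reaches zero. It is nonnegative, nonincreasing and convex, and $h(s)\le e^{-s}$. Put $\phi(X)=e^{-w(X\setminus O)/(bk)}$ and
\[g(X)=\min\bigl\{1-\eps,\ 1-\phi(X)\,h(|X\cap O|/k)\bigr\}.\]
Write $s=|X\cap O|/k$ and let $u\notin X$. Before the truncation at $1-\eps$, the gain of $u$ is
\[\bigl(1-e^{-w_u/(bk)}\bigr)\phi(X)h(s)\ \text{ if }u\notin O,\qquad\phi(X)\bigl(h(s)-h(s+1/k)\bigr)\ \text{ if }u\in O.\]
Both expressions are nonnegative and nonincreasing in $X$. Truncation preserves monotone submodularity, so $g$ is a valid instance.

Next, $g(Q)=f(Q)$ for all $Q\in\Q$. Indeed, every element of $O$ has weight $b$, so
\[\phi(Q)\,h(|Q\cap O|/k)\le e^{-w(Q)/(bk)}=e^{-|Q|/(bk)}.\]
If $Q$ is small, equality holds by Claim~\ref{claim:hide}. Otherwise the right side is at most $\eps$, and both functions equal $1-\eps$.

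Hence the algorithm returns $T$ on $g$ with positive probability, and $g(T)=f(T)\le1-e^{-1/b}$. On the other hand, $h(1)\le\eps$ gives $g(O)=1-\eps$. By \eqref{eq:gap}, this contradicts the ratio $\alpha$.
\end{proof}

\section{The \textsc{SampleSift} Algorithm}\label{sec:alg}

In this section, we prove Theorem~\ref{thm:alg}. A zero-error algorithm needs a certified upper bound on $\opt$. Ours comes from the standard inequality
\begin{equation}\label{eq:dual}
\opt\le f(X)+\sum_{o\in O}f(o\mid X),
\end{equation}
valid for any set $X$ and any optimal set $O$. One query $f(B\mid X)$ bounds the gains of all elements of a block $B$.

\textsc{SampleSift} (Alg.~\ref{alg:main}) uses a small sample to choose a set $A$ against which few elements have large gain. It finds those elements with blocks of size $c$ and builds its solution. To get below $n/c$ queries, it holds back a small random set $\Gamma$. This set is checked last, against a better-informed set $X$, with blocks of size $c+1$.

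\begin{algorithm}[t]
\caption{A zero-error algorithm for SMCC. The parameter $b$ satisfies $be^{-1/b}\ge c$, and $\rho=1-e^{-1/b}$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SampleSift}{$f,k,c,b,\gamma,\eps$}
\State $S\gets$ the set of $s=\lceil\sqrt{(2k+2)n\ln(n+1)}\rceil$ independent uniform samples from $\U$
\State Run $k$ greedy steps on $S$ from $G_0=\emptyset$, giving $G_1,\dots,G_k$ and gains $\delta_0,\dots,\delta_{k-1}$
\State $\Lambda_0\gets f(G_k)/\rho$
\State $j\gets\min\{i<k:f(G_i)+bk\delta_i\le\Lambda_0\}$, \ $A\gets G_j$, \ $\tau\gets(\Lambda_0-f(A))/(bk)$\label{line:A}
\State Put each element of $\U$ into $\Gamma$ independently with probability $\gamma$
\State $P\gets S\cup\textsc{Sift}(\U\setminus\Gamma,A,c\tau,c)$\label{line:sift}
\State Run $k$ greedy steps on $P$ from $X_0=A$, giving $X_1,\dots,X_k$ and gains $g_0,\dots,g_{k-1}$\label{line:greedy}
\State $T\gets$ the elements picked with the $k$ largest of the gains $\delta_0,\dots,\delta_{j-1},g_0,\dots,g_{k-1}$
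\State $Y\gets$ the better of $T$ and $G_k$, \ $\Lambda\gets f(Y)/\rho$\label{line:Y}
\If{$\Gamma=\emptyset$} \textbf{return} $Y$\EndIf
\State $X\gets$ the first good set among $X_0,\dots,X_{k-1}$, \ $r\gets\Lambda-f(X)$
\State $\Delta\gets$ the sum of $f(e\mid X)$ over $e\in\textsc{Sift}(\Gamma,X,r/k,c+1)$\label{line:check}
\If{$\Delta\le\eps\Lambda$} \textbf{return} $Y$\label{line:accept}\EndIf
\State $P\gets P\cup\textsc{Sift}(\Gamma,A,c\tau,c)$; repeat lines \ref{line:greedy}--\ref{line:Y}; \textbf{return} $Y$\label{line:fallback}
\EndProcedure
\end{algorithmic}
\end{algorithm}

The pseudocode uses three notions.
\begin{itemize}
\item A \emph{greedy step} on a pool adds an element of the pool with the largest gain and records that gain. Ties are broken by a fixed order on $\U$. An element already present may be picked again, with gain $0$.
\item $\textsc{Sift}(D,X,t,d)$ splits $D$ into $\lceil|D|/d\rceil$ blocks of size at most $d$ and queries $f(B\mid X)$ for each block $B$. If $f(B\mid X)>t$, it \emph{opens} $B$ and queries the gain of each of its elements. It returns $\{e\in D:f(e\mid X)>t\}$. By monotonicity, all these elements lie in opened blocks.
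\item With $r_i=\Lambda-f(X_i)$, the set $X_i$ is \emph{good} if
\[\text{(G1)}\ \ g_i\le\frac{r_i}k,\qquad\text{(G2)}\ \ \max_{e\in S}f(e\mid X_i)\le\frac{r_i}{bk},\qquad\text{(G3)}\ \ c\tau\le\frac{r_i}k.\]
Checking these conditions needs no new queries.
\end{itemize}

\subsection{Approximation Ratio}

Write $a=f(A)$, $V=f(Y)$ and $D_i=f(X_i)-a$. By submodularity, $f(T)$ is at least the sum of the recorded gains of its elements. Hence
\begin{equation}\label{eq:top}
\text{any at most $k$ of }\delta_0,\dots,\delta_{j-1},g_0,\dots,g_{k-1}\text{ have sum at most }V.
\end{equation}
We also use the usual greedy recurrence. It holds because each term multiplies the remaining gap to $\Lambda$ by at most $1-1/(bk)$.

\begin{claim}\label{claim:rec}
Let $\Lambda>0$ and $b\ge1$. If $t_i\ge(\Lambda-t_1-\dots-t_{i-1})/(bk)$ for $i=1,\dots,k$, then $t_1+\dots+t_k>(1-e^{-1/b})\Lambda$.
\end{claim}

The index $j$ on line~\ref{line:A} exists. If $\Lambda_0=0$, then $j=0$ qualifies. If $\Lambda_0>0$ and no index qualified, Claim~\ref{claim:rec} would give $f(G_k)>\rho\Lambda_0=f(G_k)$. By the choice of $j$,
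\begin{equation}\label{eq:tau}
\max_{e\in S}f(e\mid A)\le\tau.
\end{equation}

The set $A$ was chosen for the target $\Lambda_0$, which may be far below the final target $\Lambda$. The next lemma shows that this early commitment costs nothing.

\begin{lemma}\label{lem:good}
For any pool $P\supseteq S$, one of $X_0,\dots,X_{k-1}$ is good.
\end{lemma}

\begin{proof}
If $\Lambda=0$, then $\tau$ and all recorded gains are zero, and $X_0$ is good. So let $\Lambda>0$, and suppose that no $X_i$ with $i<k$ is good. We have $\Lambda\ge\Lambda_0$, and the condition on $b$ says that $1-\rho\ge c/b$.

Let $\ell$ be the least index with $D_\ell>\Lambda-\Lambda_0$, or $\ell=k$ if there is none. List the gains in the order
\[g_0,\dots,g_{\ell-1},\qquad\delta_0,\dots,\delta_{j-1},\qquad g_\ell,\dots,g_{k-1}.\]
We show that the first $k$ terms satisfy the hypothesis of Claim~\ref{claim:rec}. Their sum then exceeds $\rho\Lambda=V$, contradicting \eqref{eq:top}.

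\emph{A term $g_i$ with $i<\ell$.} Its predecessors sum to $D_i$, and $\Lambda-D_i\ge\Lambda_0$. Thus $r_i\ge\Lambda_0-a=bk\tau$. So (G2) holds by \eqref{eq:tau}, and (G3) holds since $b\ge c$. Therefore (G1) fails. Moreover, $a\le\rho\Lambda_0\le(1-1/b)(\Lambda-D_i)$. It follows that
\[g_i>\frac{\Lambda-D_i-a}k\ge\frac{\Lambda-D_i}{bk}.\]

\emph{A term $\delta_i$.} It is among the first $k$ terms only if $\ell<k$, and then $D_\ell>\Lambda-\Lambda_0$. Its predecessors sum to $D_\ell+f(G_i)$. By the minimality of $j$,
\[\delta_i>\frac{\Lambda_0-f(G_i)}{bk}\ge\frac{\Lambda-D_\ell-f(G_i)}{bk}.\]

\emph{A term $g_i$ with $i\ge\ell$.} Its predecessors sum to $f(X_i)$. There are fewer than $k$ of them, so $f(X_i)\le V$ by \eqref{eq:top}. Thus $r_i\ge(1-\rho)\Lambda\ge(c/b)\Lambda_0\ge ck\tau$, and (G3) holds. So (G1) or (G2) fails. Since $S\subseteq P$, in both cases $g_i>r_i/(bk)$.
\end{proof}

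\begin{lemma}\label{lem:ratio}
On line~\ref{line:accept}, $\opt\le\Lambda+\Delta$. The returned set has value at least $\rho\opt/(1+\eps)$ if it is returned on that line, and at least $\rho\opt$ otherwise.
\end{lemma}

\begin{proof}
Let $X$ be good and let $r=\Lambda-f(X)$. Every $e\in P$ has $f(e\mid X)\le r/k$ by (G1). Every $e\notin P\cup\Gamma$ has $f(e\mid X)\le f(e\mid A)\le c\tau\le r/k$ by (G3). Every $e\in\Gamma$ has gain at most $r/k$ or is counted in $\Delta$. So \eqref{eq:dual} gives $\opt\le f(X)+r+\Delta=\Lambda+\Delta$.

If $\Gamma=\emptyset$, or after line~\ref{line:fallback}, every element outside $P$ has $f(e\mid A)\le c\tau$. The same argument, with a good set for the final pool, gives $\opt\le\Lambda$. In all cases $f(Y)=\rho\Lambda$.
\end{proof}

\subsection{Query Complexity}

Call the queries that \textsc{Sift} makes to whole blocks \emph{block queries}.

\begin{lemma}\label{lem:overhead}
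If $\gamma=0$ or $b=c+1$, the expected number of queries other than block queries is $O((k+c)s)$.
\end{lemma}

\begin{proof}
Call $S$ \emph{typical} if, for every set $X$ of size at most $2k$, fewer than $s$ elements $e$ satisfy $f(e\mid X)>\max_{u\in S}f(u\mid X)$. This is automatic if $s\ge n$. Otherwise, for fixed $X$, the sample misses the $s$ elements of largest gain with probability at most $e^{-s^2/n}$. There are at most $(n+1)^{2k}$ sets $X$, so $S$ is atypical with probability at most $(n+1)^{-2}$. Every run makes $O(kn)$ queries, so atypical samples contribute $O(1)$ to the expectation.

Let $S$ be typical. A block opened on line~\ref{line:sift} or~\ref{line:fallback} contains an element with $f(e\mid A)>\tau$. By \eqref{eq:tau}, there are fewer than $s$ such elements. In particular $|P|\le2s$, so the greedy runs take $O(ks)$ queries. A block opened on line~\ref{line:check} contains an element with $f(e\mid X)>r/((c+1)k)$. By (G2) with $b=c+1$, there are fewer than $s$ such elements. Opening blocks therefore takes $O(cs)$ queries.
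\end{proof}

Next, we show that the held-back set seldom matters. Set $\Delta=0$ when $\Gamma=\emptyset$.

\begin{lemma}\label{lem:excess}
$\mathbb E[\Delta]\le\frac{\gamma}{1-\gamma}\opt$.
\end{lemma}

\begin{proof}
Condition on $S$. This fixes $A$, $\tau$ and $H=\{e:f(e\mid A)>c\tau\}$, and the pool on line~\ref{line:sift} is $P(\Gamma)=S\cup(H\setminus\Gamma)$. Let $y_e(\Gamma)$ be the total gain recorded for $e$ in the greedy run on $P(\Gamma)$. By submodularity, $\sum_ey_e(\Gamma)=f(X_k\mid A)\le\opt$.

Suppose $e\in\Gamma$ is counted in $\Delta$, and let $X=X_i$. Then $f(e\mid X_i)>r_i/k\ge\max\{g_i,c\tau\}$. Hence $e\in H$, and $P(\Gamma\setminus\{e\})=P(\Gamma)\cup\{e\}$. The greedy runs on these two pools agree until $e$ is picked. Since $f(e\mid X_i)>g_i$, the element $e$ is added to some $X_{i'}$ with $i'\le i$. Therefore $y_e(\Gamma\setminus\{e\})\ge f(e\mid X)$.

The event $e\in\Gamma$ is independent of $\Gamma\setminus\{e\}$, so
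\[\mathbb E[\Delta]\le\gamma\sum_e\mathbb E\bigl[y_e(\Gamma\setminus\{e\})\bigr]=\frac\gamma{1-\gamma}\,\mathbb E\Bigl[\sum_{e\notin\Gamma}y_e(\Gamma)\Bigr]\le\frac\gamma{1-\gamma}\opt.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Take $b=c+1$ and $\gamma=\eps/(8(c+1))$. Then $be^{-1/b}\ge b-1=c$ and $\rho=\theta_c$. By Lemma~\ref{lem:ratio}, every run has ratio at least $\theta_c/(1+\eps)\ge\theta_c-\eps$.

Let $F$ be the event that line~\ref{line:fallback} is reached. It cannot occur if $\opt=0$. On $F$ we have $\Delta>\eps\Lambda$ and $\opt\le\Lambda+\Delta$, so $\Delta>\eps\opt/2$. By Lemma~\ref{lem:excess} and Markov's inequality, $\Pr[F]\le4\gamma/\eps=1/(2(c+1))$. Since $|\Gamma|$ has variance at most $n$, we have $\mathbb E[\mathbf 1_F|\Gamma|]\le\gamma n\Pr[F]+\sqrt n$. The expected number of block queries is thus at most
\[\frac{(1-\gamma)n}c+\frac{\gamma n}{c+1}+\frac{\gamma n}{2c(c+1)}+\sqrt n+3=\Bigl(1-\frac{\eps}{16(c+1)^2}\Bigr)\frac nc+\sqrt n+3.\]
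Lemma~\ref{lem:overhead} bounds the other queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Take $\gamma=0$, so there are $\lceil n/c\rceil$ block queries. For $c=1$, take $b=1.77$. Then $be^{-1/b}>1$ and $\rho>0.43$, and Lemmas~\ref{lem:ratio} and~\ref{lem:overhead} give the result.

For $c\ge2$, replace line~\ref{line:A} by $j\gets k$, $A\gets G_k$, $\tau\gets f(A)/k$. The parameter $b$ then plays no role. The gains $\delta_i$ are nonincreasing, so \eqref{eq:tau} still holds. So do \eqref{eq:top} and Lemma~\ref{lem:overhead}, and $V\ge a$.

Suppose that $\opt>(c+1)V$. For $i<k$, Inequality~\eqref{eq:dual} gives $\opt\le a+D_i+\max\{kg_i,ca\}$. Consequently,
\begin{equation}\label{eq:step}
D_i\le(c+1)(V-a)\quad\Longrightarrow\quad kg_i>(c+1)V-a-D_i\ge ca.
\end{equation}
If the premise holds for all $i<k$, then $g_i>(cV-D_i)/k$ for all $i<k$. In particular $V\ge g_0>0$. Claim~\ref{claim:rec} with $b=1$ gives $V\ge D_k>(1-1/e)cV>V$, a contradiction.

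Otherwise, let $\ell$ be the least index at which the premise fails. By \eqref{eq:step}, $D_\ell\ge\ell ca/k$. Applying \eqref{eq:top} to $g_0,\dots,g_{\ell-1}$ and $\delta_0,\dots,\delta_{k-\ell-1}$, we obtain
\[V\ge D_\ell+\Bigl(1-\frac\ell k\Bigr)a\ge a+\Bigl(1-\frac1c\Bigr)D_\ell>a+\frac{c^2-1}c(V-a)\ge V.\]
This is again a contradiction, so $V\ge\opt/(c+1)$.
\end{proof}

\section{Conclusions}

The budgets $n/c$ of \textsc{QuickStream} are plateaus of the zero-error query complexity of SMCC. For $k\le1/\alpha$, and for additive functions with $k=o(n)$, disjoint blocks are optimal up to lower-order terms at every fixed ratio $\alpha$. For $k\to\infty$ with $k\le n^{1/4}$, the plateau at $n/c$ begins at the ratio $1-e^{-1/(c+1)}$ and extends at least to $\beta_c$. Two questions remain open for large $k$: where each plateau ends, and whether deterministic algorithms can match Theorem~\ref{thm:alg}.

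\end{document}
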